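# Statistical and computational limits of exact tests for marginal effects in quantile regression

Claude

*Autonomous unpublished manuscript*

**Summary.** We consider testing whether any of $p$ predictors affects a conditional quantile after adjustment for $q$ controls with unrestricted coefficients. The test must keep its level under the quantile restriction alone. Let $n^a\le q\le n^{1-a}$ for a fixed $a>0$, and let $\log p\le q$. Over non-degenerate alternatives with sub-Gaussian covariates and Lipschitz conditional densities, the smallest detectable marginal slope has exact order
$$\Big\{\frac{\log(2p)}n\Big\}^{1/2}+\Big(\frac qn\Big)^{3/4}\frac{(\log\log n)^{1/2}}{(\log n)^{1/4}}.$$
A randomized test that is valid in finite samples for every design attains this order, by searching over the nuisance coefficients. We then show that no efficient test can match it, assuming that continuous learning with errors is hard. When $p$ and $q$ are powers of $n$, valid polynomial time tests cannot detect slopes of order $(q/n)^{1/2}n^{-\epsilon}$, for any $\epsilon>0$. A polynomial time test, asymptotically valid for sub-Gaussian covariates, attains $(q/n)^{1/2}$ up to logarithms. Both lower bounds hold against the ordinary Gaussian linear model.

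*Keywords*: Computational lower bound; Detection boundary; Finite sample inference; Marginal regression; Quantile regression

## 1. Introduction

Let $Y$ be a response, $\mathbf X\in\mathbb R^p$ a vector of candidate predictors and $\mathbf Z\in\mathbb R^q$ a vector of controls that includes the constant. We ask whether $\mathbf X$ affects the $\tau$th conditional quantile of $Y$ once $\mathbf Z$ is taken into account.

Wang *et al.* (2018), building on McKeague and Qian (2015), treated the case $q=1$ with $p$ fixed by fitting one predictor at a time. Their approach has three attractions:

(a) it needs no model for the neighbouring quantile levels;

(b) it is sensitive to effects of order $n^{-1/2}$;

(c) it is cheap to compute.

They also suggested using the test to stop forward regression, where the predictors already entered act as controls. They left open the theory both for that use and for diverging $p$. We determine how far (a)–(c) are compatible when $p$ and $q$ grow. We take (a) in its strict sense, so that validity may rest on nothing but the restriction at level $\tau$.

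Tang *et al.* (2022) developed a maximum score test with controls and diverging $p$, and Jacobson *et al.* (2026) studied high dimensional inference across quantile levels. Normal approximations for regression quantiles of growing dimension were given by Welsh (1989), He and Shao (2000) and Belloni *et al.* (2019). He *et al.* (2023) reached $q^{8/3}=o(n)$ by smoothing. For smooth estimating equations and functionals, bias correction allows larger dimensions (Lin *et al.*, 2024; Chang and Kuchibhotla, 2026). These calibrations rely on regularity under the null hypothesis, such as a smooth conditional density.

Tests without such conditions exist. The signs of the true residuals have a known distribution, and nuisance coefficients can be removed by searching over their values (Chernozhukov *et al.*, 2009; Coudin and Dufour, 2009). To our knowledge it has not been determined how much power such tests must lose as $q$ grows, or whether the search can be avoided.

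We answer both questions, in the range of dimensions given in the summary. Firstly, theorems 1 and 2 give the detection boundary over regular alternatives, including its logarithmic factors. For fixed $p$, an exact test can detect slopes of order $n^{-1/2}$ if and only if
$$q^3=O\{n\log n/(\log\log n)^2\}.$$
The exponent $3/4$ is familiar from the remainder of Bahadur (1966) and Kiefer (1967). Here it limits every valid procedure.

Secondly, theorems 3 and 4 show that the exponent becomes $1/2$ for polynomial time tests, under a standard assumption from lattice cryptography. Testing one coefficient efficiently then requires about as many observations as estimating all $q$ of them. For example, with $p=1$ and $q\asymp n^{1/3}$, exhaustive search detects slopes of order $n^{-1/2}$, whereas efficient tests need nearly $n^{-1/3}$. This gap arises without sparsity or contamination, in a model that is fitted by linear programming.

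The lower bounds hide a slope behind a small ripple in the error density. The ripple moves the $\tau$th quantile, but it is visible only to someone who knows the nuisance coefficients more precisely than ordinary estimation allows. A localized ripple is statistically invisible. A periodic ripple can be much larger and remain computationally invisible.

Several of our tools are borrowed. The test uses density-weighted orthogonal scores as in Belloni *et al.* (2015). It also uses the deconvolution kernels of Stefanski and Carroll (1990); see Wang *et al.* (2012) for related corrections in quantile regression. Oscillating perturbations are classical in lower bounds for deconvolution (Carroll and Hall, 1988), and logarithmic gains are known for other non-smooth functionals (Lepski *et al.*, 1999; Cai and Low, 2011). Continuous learning with errors, and rejection sampling from it, are due to Bruna *et al.* (2021). Lattice hardness has been transferred to periodic neurons, noisy half-spaces and sparse regression by Song *et al.* (2021), Diakonikolas *et al.* (2022) and Gupte *et al.* (2024).

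Section 2 presents the test and the detection boundary. Section 3 treats polynomial time tests, and Section 4 contains concluding remarks. All proofs are in Appendix A.

## 2. Method proposed

### 2.1. Marginal quantile regression with controls

We observe $(Y_i,\mathbf Z_i,\mathbf X_i)$, $i=1,\ldots,n$, where $Z_{i1}=1$. Fix $\tau\in(0,1)$ and a level $\alpha\in(0,1)$. The null hypothesis $H_0$ is that the responses are independent given the covariates and that, for some $\boldsymbol\gamma_0\in\mathbb R^q$,
$$P(Y_i\le \mathbf Z_i^{\mathrm T}\boldsymbol\gamma_0\mid\text{covariates})=\tau,\qquad i=1,\ldots,n. \tag{1}$$
We call a test *exact* if its rejection probability is at most $\alpha$ whenever $H_0$ holds.

Power is studied under random sampling. Write $\psi_\tau(u)=\tau-I(u\le0)$, $\rho_\tau(u)=u\psi_\tau(u)$ and $\mathbf W_k=(\mathbf Z^{\mathrm T},X_k)^{\mathrm T}$. Define
$$\boldsymbol\beta_k=\arg\min_{\boldsymbol\beta}E[\rho_\tau(Y-\mathbf W_k^{\mathrm T}\boldsymbol\beta)-\rho_\tau(Y)].$$
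The last co-ordinate $\theta_k$ of $\boldsymbol\beta_k$ is the *marginal slope* of $X_k$. Let $\boldsymbol\gamma^*$ be the corresponding minimizer for $\mathbf Z$ alone. These regressions may all be misspecified.

For a fixed constant $\Lambda$ we use the following assumptions.

*Assumption 1.* $E[\exp\{(\mathbf v^{\mathrm T}\mathbf W_k)^2/\Lambda^2\}]\le2$ for every $k$ and every unit vector $\mathbf v$.

*Assumption 2.* The conditional density $f(\cdot\mid\mathbf Z,\mathbf X)$ of $Y$ is bounded by $\Lambda$ and is $\Lambda$-Lipschitz.

*Assumption 3.* The minimizers above exist. For each $k$, the eigenvalues of $E[f(\mathbf W_k^{\mathrm T}\boldsymbol\beta\mid\mathbf Z,\mathbf X)\mathbf W_k\mathbf W_k^{\mathrm T}]$ are at least $1/\Lambda$ at $\boldsymbol\beta=\boldsymbol\beta_k$ and at $\boldsymbol\beta=(\boldsymbol\gamma^{*\mathrm T},0)^{\mathrm T}$.

All asymptotic statements assume that, for a fixed $a>0$,
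$$n^a\le q\le n^{1-a},\qquad \log p\le q. \tag{2}$$
We put
$$r=(q/n)^{1/2},\qquad \nu_n=r^{3/2}\frac{(\log\log n)^{1/2}}{(\log n)^{1/4}},\qquad \Delta_n=\Big\{\frac{\log(2p)}n\Big\}^{1/2}+\nu_n .$$
The standard normal density and distribution function are $\phi$ and $\Phi$, and $y_0=\Phi^{-1}(\tau)$.

### 2.2. An exact test

Take three disjoint blocks of $m=\lfloor n/3\rfloor$ observations, with averages $\mathbb P_1,\mathbb P_2,\mathbb P_3$.

The first block orthogonalizes the predictors. Let $\tilde{\boldsymbol\gamma}$ be its quantile regression estimate of $Y$ on $\mathbf Z$. With $h_1=r^{2/3}$ and weights $\omega=I(-h_1<Y-\mathbf Z^{\mathrm T}\tilde{\boldsymbol\gamma}\le h_1)/(2h_1)$, set
$$\hat{\mathbf J}=\mathbb P_1[\omega\mathbf Z\mathbf Z^{\mathrm T}],\qquad \hat{\boldsymbol\eta}_k=\hat{\mathbf J}^{-1}\mathbb P_1[\omega\mathbf ZX_k],\qquad D_k=X_k-\mathbf Z^{\mathrm T}\hat{\boldsymbol\eta}_k.$$
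The Moore–Penrose inverse is used if necessary.

The second block gives a Newton step whose null distribution is exactly Gaussian. Draw independent standard normal variables $\xi_i^+$ and $\xi_i^-$, conditioned to lie above and below $y_0$ respectively. Let $\xi_i(\boldsymbol\gamma)$ equal $\xi_i^+$ if $Y_i>\mathbf Z_i^{\mathrm T}\boldsymbol\gamma$ and $\xi_i^-$ otherwise. With $c_\tau=\tau(1-\tau)/\phi(y_0)$, define
$$\hat{\boldsymbol\gamma}(\boldsymbol\gamma)=\boldsymbol\gamma+c_\tau\hat{\mathbf J}^{-1}\mathbb P_2[\mathbf Z\xi(\boldsymbol\gamma)],\qquad \mathbf V=m^{-1}c_\tau^2\hat{\mathbf J}^{-1}\mathbb P_2[\mathbf Z\mathbf Z^{\mathrm T}]\hat{\mathbf J}^{-1}.$$

The third block supplies the scores. Fix a smooth even function $\kappa$, supported on $[-1,1]$, with $\kappa(0)=1$. Let
$$K_\lambda(u)=\frac1{2\pi}\int\cos(tu)\kappa(t)e^{\lambda^2t^2/2}\,dt,\qquad H_\lambda(u)=\int_{-\infty}^uK_\lambda(t)\,dt.$$
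Take $h=Ar/(\log n)^{1/2}$ for a constant $A>0$, and $\lambda(\mathbf Z)=(\mathbf Z^{\mathrm T}\mathbf V\mathbf Z)^{1/2}/h$. The raw, smoothed and deconvolved scores are
$$\begin{aligned}
S_k(\boldsymbol\gamma)&=\mathbb P_3[D_k\psi_\tau(Y-\mathbf Z^{\mathrm T}\boldsymbol\gamma)],\\
\bar g_k(\boldsymbol\gamma)&=\mathbb P_3\big[D_k[\tau-H_0\{(\mathbf Z^{\mathrm T}\boldsymbol\gamma-Y)/h\}]\big],\\
g_k(\boldsymbol\gamma)&=\mathbb P_3\big[D_k[\tau-H_{\lambda(\mathbf Z)}\{(\mathbf Z^{\mathrm T}\boldsymbol\gamma-Y)/h\}]\big].
\end{aligned}$$
Convolving $K_\lambda$ with $N(0,\lambda^2)$ gives $K_0$. Hence, for an independent $\mathbf N\sim N(\mathbf 0,\mathbf V)$,
$$E_{\mathbf N}[g_k(\boldsymbol\gamma+\mathbf N)]=\bar g_k(\boldsymbol\gamma). \tag{3}$$
Let $c(\boldsymbol\gamma)$ be the $(1-\alpha/3)$th quantile of $\max_k|g_k(\boldsymbol\gamma+\mathbf N)-\bar g_k(\boldsymbol\gamma)|$, with the data held fixed.

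We say that $\boldsymbol\gamma$ is *compatible* with the data if
$$\|\mathbb P_3[\mathbf Z\psi_\tau(Y-\mathbf Z^{\mathrm T}\boldsymbol\gamma)]\|^2\le \mathbb P_3\|\mathbf Z\|^2/(m\alpha), \tag{4}$$
$$S_k(\boldsymbol\gamma)^2\le \mathbb P_3[D_k^2]\log(6p/\alpha)/(2m)\quad\text{for all }k, \tag{5}$$
$$\max_k|g_k\{\hat{\boldsymbol\gamma}(\boldsymbol\gamma)\}-\bar g_k(\boldsymbol\gamma)|\le c(\boldsymbol\gamma). \tag{6}$$
The test rejects $H_0$ when no $\boldsymbol\gamma\in\mathbb R^q$ is compatible. Condition (4) localizes the search and condition (5) is the marginal test. Condition (6) stops the search from exploiting smooth random fluctuations of the scores.

**Theorem 1.**

(a) The test is exact for all $n\ge3$, all $p$, $q$ and $A$, and all values of the covariates.

(b) Suppose that assumptions 1–3 and condition (2) hold. There are constants $A$ and $C$, depending only on $\tau,\alpha,a,\Lambda$ and $\kappa$, such that for all sufficiently large $n$ the power is at least $1-\alpha$ whenever $\max_k|\theta_k|\ge C\Delta_n$.

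### 2.3. The detection boundary

For the lower bounds, let $\mathbf Z=(1,\mathbf G^{\mathrm T})^{\mathrm T}$ with $\mathbf G\sim N(\mathbf 0,\mathbf I_d)$ and $d=q-1$. Let $X_1,\ldots,X_p$ be independent random signs, independent of $\mathbf G$.

Denote by $\mathcal N$ the class of random sampling models with these covariates that satisfy $H_0$ and have positive, infinitely differentiable conditional densities. No bound is placed on the derivatives. Denote by $\mathcal G(\theta)$ the class of models
$$Y=\mathbf G^{\mathrm T}\boldsymbol\gamma+\theta X_k+\varepsilon,\qquad \boldsymbol\gamma\in\mathbb R^d,\quad 1\le k\le p, \tag{7}$$
where $\varepsilon\sim N(0,1)$ is independent of the covariates. For $0\le\theta\le1$ these models satisfy assumptions 1–3 with $\Lambda$ depending only on $\tau$, and $\theta_k=\theta$.

**Theorem 2.** Assume condition (2). For each $\epsilon>0$ there is a $c>0$ such that the following holds for all sufficiently large $n$. If $0\le\theta\le c\Delta_n$, every test of level $\alpha$ over $\mathcal N$ has power at most $\alpha+\epsilon$ at some member of $\mathcal G(\theta)$.

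Thus $\Delta_n$ is the minimax detection rate for exact tests. The rate does not improve if the covariate distribution is known to be the one above and validity is required only unconditionally.

## 3. Tests computable in polynomial time

### 3.1. A computational lower bound

In the continuous learning with errors (CLWE) problem of dimension $\ell$, we receive independent pairs $(\mathbf A_i,B_i)$ with $\mathbf A_i\sim N(\mathbf 0,\mathbf I_\ell)$. In the *planted* case,
$$B_i=(8\pi\ell)^{1/2}\mathbf A_i^{\mathrm T}\mathbf w+E_i\pmod{2\pi},\qquad E_i\sim N(0,1),$$
where $\mathbf w$ is one unknown, uniformly random unit vector. In the *uniform* case, $B_i$ is uniform on $[0,2\pi)$ and independent of $\mathbf A_i$. As is customary for this problem, algorithms may operate on real numbers and draw Gaussian variables.

*Assumption 4.* No randomized algorithm running in time polynomial in $\ell$ distinguishes the two cases with an advantage that is bounded away from 0 for all large $\ell$.

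Bruna *et al.* (2021) gave a polynomial time quantum reduction to this decision problem from the worst-case lattice problems GapSVP and SIVP, with polynomial approximation factors. In their normalization, the reduction requires a frequency of at least $2\sqrt\ell$, a noise width in $(0,1)$ and a polynomially bounded ratio of the two. Our values are $2\sqrt\ell$ and $(2\pi)^{-1/2}$. Assumption 4 therefore holds unless those lattice problems have efficient quantum algorithms.

**Theorem 3.**

(a) Assume condition (2). Let $1\le\ell\le q-2$ and $0\le\theta\le c\,r/\sqrt\ell$, where $c>0$ is a sufficiently small constant. A randomized algorithm, running in time polynomial in $n$ and $p$, maps $8n$ CLWE pairs to a sample of size $n$. In the planted case the output is within $o(1)$ in total variation of a mixture of members of $\mathcal N$. In the uniform case it is within $o(1)$ of a mixture of members of $\mathcal G(\theta)$.

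(b) Suppose that assumption 4 holds. Let $q=\lfloor n^b\rfloor$ and $p=\lfloor n^{b'}\rfloor$, with $0<b<1$ and $b'\ge0$, and let $\epsilon>0$. No polynomial time test of level $\alpha+o(1)$ over $\mathcal N$ has power at least $\alpha+\epsilon$ throughout $\mathcal G(rn^{-\epsilon})$ for all large $n$.

*Remark 1.* In part (b), the null densities that are used differ from the Gaussian densities of model (7) by a factor $1+o(1)$, uniformly. The same is true of those that give the term $\nu_n$ in theorem 2. Assuming densities that are bounded, and bounded away from 0 near the quantile, therefore removes neither barrier.

### 3.2. A matching efficient test

For each $k$, let $\hat{\boldsymbol\beta}_k$ be the quantile regression estimate of $Y$ on $\mathbf W_k$ from the first block, with slope $\hat\theta_k$. We use the second block to certify the curvature of the loss.

Put $e=Y-\mathbf W_k^{\mathrm T}\hat{\boldsymbol\beta}_k$, $s=2I(e>0)-1$, $h_2=r\log^3n$ and $\chi=I(|e|\le h_2)$. Let $M_k$ be the smallest eigenvalue of $\mathbb P_2[\chi\mathbf W_k\mathbf W_k^{\mathrm T}]$, and define
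$$\Gamma_k=\frac{M_k-4r^2\log^2n}{2\log n}-\frac12\|\mathbb P_2[\chi s\mathbf W_k]\|-\|\mathbb P_2[\psi_\tau(e)\mathbf W_k]\|-r\log n.$$
Reject $H_0$ if $\Gamma_k|\hat\theta_k|>h_2\mathbb P_2[\chi]$ for some $k$. This needs $p$ linear programmes and $p$ eigenvalue computations.

**Theorem 4.** Assume condition (2). The rejection probability of this test tends to 0 uniformly over random sampling models that satisfy $H_0$ and assumption 1. It tends to 1 uniformly over models that satisfy assumptions 1–3 and $\max_k|\theta_k|\ge r\log^5n$.

## 4. Discussion

The lower bounds also apply to confidence intervals. Take $p=1$ and an interval with coverage $1-\alpha$ under every linear model for the $\tau$th quantile. Averaged over the mixtures of models (7) in our proofs, it contains both 0 and $\theta$ with probability at least $1-2\alpha-o(1)$. With that probability its length is at least of order $\nu_n$. Under the conditions of theorem 3(b), an efficiently computed interval has length at least $rn^{-\epsilon}$ with that probability, along a subsequence.

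Theorem 1 gives a stopping rule for forward regression. Order the predictors on a separate sample, test hypothesis (1) for successive sets of controls, and stop at the first acceptance. A false rejection requires rejection of the first true hypothesis in the sequence, so the familywise error rate is at most $\alpha$. We have not analysed the same-sample, residual-based procedure of Wang *et al.* (2018).

Both tests were designed to attain rates. Their constants are not optimized, and we make no claim about their performance in small samples.

## Appendix A

Constants $c$ and $C$ may change from line to line but do not depend on $n$, $p$ or $q$. By condition (2), any positive power of $r$ times any power of $\log n$ tends to 0. We bound norms of vectors and symmetric matrices by using $\frac14$-nets of the unit sphere, which have $e^{O(q)}$ points.

### A.1. Preliminary lemmas

In Sections A.1 and A.2, write $\varepsilon=Y-\mathbf Z^{\mathrm T}\boldsymbol\gamma^*$. Let $f_0$ be its conditional density at 0, and let $\mathbf J=E[f_0\mathbf Z\mathbf Z^{\mathrm T}]$. The definition of $\boldsymbol\gamma^*$ gives $E[\mathbf Z\psi_\tau(\varepsilon)]=\mathbf 0$.

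A *multiplier* is a function $U$ of the covariates and of independent auxiliary variables such that $E|U|^j\le j!C^j$ for all $j$. A product of two sub-Gaussian variables is an example. Suppose that
$$E[|g|^j\mid\mathbf Z,\mathbf X,U]\le B^jT\quad(j\ge2),\qquad E[T^2]\le v^2.$$
The Cauchy–Schwarz inequality gives $E|Ug|^j\le j!(CB)^jv$. By Bernstein's inequality, any block average $\mathbb P$ then satisfies
$$|(\mathbb P-E)[Ug]|\le CB\{(vt/n)^{1/2}+t/n\} \tag{8}$$
with probability at least $1-2e^{-t}$.

**Lemma 1.** Let assumptions 1 and 2 hold. Let $U$ be a multiplier and let $\Psi:\mathbb R\to[0,1]$ be non-decreasing. Fix $\boldsymbol\delta_0$, $0<\varrho\le1$ and $t\ge q$. With probability at least $1-Ce^{-t}$,
$$\sup_{\|\boldsymbol\delta-\boldsymbol\delta_0\|\le\varrho}\big|(\mathbb P-E)[U\{\Psi(\mathbf Z^{\mathrm T}\boldsymbol\delta-\varepsilon)-\Psi(\mathbf Z^{\mathrm T}\boldsymbol\delta_0-\varepsilon)\}]\big|\le C\Big\{\Big(\frac{\varrho t}n\Big)^{1/2}+\frac{t\log^2n}n\Big\}.$$

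*Proof.* We have $\int|\Psi(u-e)-\Psi(u'-e)|\,de\le|u-u'|$. The increment between $\boldsymbol\delta$ and $\boldsymbol\delta'$ therefore satisfies inequality (8) with $B=1$ and $v=C\|\boldsymbol\delta-\boldsymbol\delta'\|$.

Chain through nets of mesh $\varrho2^{-j}$, $j\le\lceil4\log_2n\rceil$. There are at most $e^{Cjq}$ links at level $j$. Applying inequality (8) with $Cjt$ in place of $t$ and summing over $j$ gives the bound on the finest net.

Near a point $\boldsymbol\delta'$ of that net, the remaining increment is bounded in absolute value by
$$|U|\{\Psi(\mathbf Z^{\mathrm T}\boldsymbol\delta'-\varepsilon+n^{-4}\|\mathbf Z\|)-\Psi(\mathbf Z^{\mathrm T}\boldsymbol\delta'-\varepsilon-n^{-4}\|\mathbf Z\|)\}.$$
This envelope has mean $O(n^{-3})$ and satisfies inequality (8) with $v=O(n^{-3})$. A union bound over the net completes the proof. $\square$

**Lemma 2.** Under assumptions 1–3, the following statements hold with probability tending to 1.

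(a) The estimate $\tilde{\boldsymbol\gamma}$, and every $\boldsymbol\gamma$ satisfying condition (4), lie within $Cr$ of $\boldsymbol\gamma^*$.

(b) $\|\mathbf V\|\le C/n$. For all $k$, $\|\hat{\boldsymbol\eta}_k\|\le C$ and $\|E[f_0\mathbf ZD_k]\|\le Cr^{2/3}$, where $\hat{\boldsymbol\eta}_k$ is held fixed in the expectation.

(c) The point $\mathbf u^*=\hat{\boldsymbol\gamma}(\boldsymbol\gamma^*)$ lies within $Cr$ of $\boldsymbol\gamma^*$. For each fixed $C_0$, $\|\hat{\boldsymbol\gamma}(\boldsymbol\gamma)-\mathbf u^*\|=O(r^{3/2})$ uniformly over $\|\boldsymbol\gamma-\boldsymbol\gamma^*\|\le C_0r$.

*Proof.* Apply lemma 1 with $U=\mathbf v^{\mathrm T}\mathbf Z$ and $t=Cq$, and use assumption 2. Uniformly over $\|\boldsymbol\delta\|\le C_0r$,
$$\mathbb P[\mathbf Z\psi_\tau(\varepsilon-\mathbf Z^{\mathrm T}\boldsymbol\delta)]=\mathbb P[\mathbf Z\psi_\tau(\varepsilon)]-\mathbf J\boldsymbol\delta+O(r^{3/2}). \tag{9}$$
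By inequality (8), the first term on the right has norm at most $Cr$, where $C$ does not depend on $C_0$.

For a unit vector $\mathbf v$, the function $u\mapsto-\mathbf v^{\mathrm T}\mathbb P[\mathbf Z\psi_\tau(\varepsilon-u\mathbf Z^{\mathrm T}\mathbf v)]$ is non-decreasing. It is a subgradient of the empirical loss along the ray. By equation (9) it is at least $\{C_0/\Lambda-C-o(1)\}r$ for $u\ge C_0r$. The right-hand side of condition (4) is $O(r^2)$, so taking $C_0$ large proves (a).

Since $Z_1=1$, the indicator in $\omega$ is a difference of two indicators $I(\varepsilon\le\mathbf Z^{\mathrm T}\boldsymbol\delta)$ with $\|\boldsymbol\delta\|\le2h_1$. Lemma 1 with $U=(\mathbf v^{\mathrm T}\mathbf W_k)^2$ gives
$$\max_k\|\mathbb P_1[\omega\mathbf W_k\mathbf W_k^{\mathrm T}]-E[f_0\mathbf W_k\mathbf W_k^{\mathrm T}]\|\le C(h_1+rh_1^{-1/2})=2Cr^{2/3}.$$
Together with assumption 3 and $\|\mathbb P_2[\mathbf Z\mathbf Z^{\mathrm T}]\|\le C$, this proves (b).

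Finally,
$$c_\tau\xi(\boldsymbol\gamma)=c_\tau\xi^+-c_\tau(\xi^+-\xi^-)I(Y\le\mathbf Z^{\mathrm T}\boldsymbol\gamma),$$
where $c_\tau E[\xi^+]=\tau$ and $c_\tau E[\xi^+-\xi^-]=1$. Thus equation (9), and the bound on its first term, also hold with $c_\tau\xi$ in place of $\psi_\tau$. It follows that $\|\mathbf u^*-\boldsymbol\gamma^*\|\le Cr$ and
$$\hat{\boldsymbol\gamma}(\boldsymbol\gamma^*+\boldsymbol\delta)-\mathbf u^*=(\mathbf I-\hat{\mathbf J}^{-1}\mathbf J)\boldsymbol\delta+O(r^{3/2})=O(r^{3/2}).\qquad\square$$

### A.2. Proof of theorem 1

*Level.* It suffices to show that $\boldsymbol\gamma_0$ is compatible with probability at least $1-\alpha$. Given the covariates and the first block, the indicators $I(Y_i\le\mathbf Z_i^{\mathrm T}\boldsymbol\gamma_0)$ in the other blocks are independent Bernoulli$(\tau)$ variables. Conditions (4) and (5) therefore each fail with probability at most $\alpha/3$, by the inequalities of Markov and Hoeffding respectively.

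Condition also on the third block. The $\xi_i(\boldsymbol\gamma_0)$ are independent standard normal variables, so $\hat{\boldsymbol\gamma}(\boldsymbol\gamma_0)\sim N(\boldsymbol\gamma_0,\mathbf V)$. Hence condition (6) fails with probability at most $\alpha/3$.

*Power.* Put $\mu_k=E[X_k\psi_\tau(\varepsilon)]=E[D_k\psi_\tau(\varepsilon)]$. We show that, outside an event of probability $\alpha/2+o(1)$, the existence of a compatible point implies that $\max_k|\mu_k|\le C\Delta_n$.

Condition on the first two blocks and the auxiliary variables, assuming parts (b) and (c) of lemma 2. With probability tending to 1, $\max_i\|\mathbf Z_i\|^2\le Cq$ and $\max_k\mathbb P_3[D_k^2]\le C$. We may therefore truncate $\lambda(\mathbf Z)$ at $C(\log n)^{1/2}/A$, where $C$ does not depend on $A$.

Four integrations by parts give
$$|K_\lambda(u)|+|K_\lambda'(u)|\le C(1+\lambda)^8e^{\lambda^2/2}/(1+u^4).$$
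For $A$ and $n$ large, with $B=r^{-1/8}$, we thus have
$$|K_\lambda(u)|+|K'_\lambda(u)|\le\frac B{1+u^4},\qquad |H_\lambda(u)-I(u\ge0)|\le\frac{CB}{1+|u|^3}. \tag{10}$$
For $\lambda=0$, $B$ can be replaced by a constant. Also $\int K_\lambda=1$, and $H_\lambda(u)-I(u\ge0)$ is odd for $u\ne0$.

Let $\mathcal B$ be the ball of radius $C_1r$ about $\boldsymbol\gamma^*$, with $C_1$ large. The bounds in steps 1–3 hold with probability tending to 1.

*Step 1: removing the smoothing.* By oddness and assumption 2, $S_k-\bar g_k$ has mean $O(h^2)$. Cover $\mathcal B$ by $\exp(Cq\log\log n)$ balls of radius $h$. At their centres use inequality (8) with $v=Ch$. Within the balls use lemma 1 with $\varrho=h$, which applies because $H_0$ has bounded variation. Taking $t=Cq\log\log n$ gives
$$\max_k\sup_{\mathcal B}|S_k-\bar g_k|\le C(hq\log\log n/n)^{1/2}\le C\nu_n. \tag{11}$$

*Step 2: the deconvolved score is nearly flat.* For a unit vector $\mathbf v$,
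$$\mathbf v^{\mathrm T}\nabla g_k(\boldsymbol\gamma^*+\boldsymbol\delta)=-\mathbb P_3\big[D_k(\mathbf v^{\mathrm T}\mathbf Z)\,h^{-1}K_{\lambda(\mathbf Z)}\{(\mathbf Z^{\mathrm T}\boldsymbol\delta-\varepsilon)/h\}\big].$$
The kernel factor has conditional mean $f_0+O(|\mathbf Z^{\mathrm T}\boldsymbol\delta|+Bh)$. By lemma 2(b), the mean of the display is $O(r^{2/3}+Bh)$ on $\mathcal B$.

Apply inequality (8) with $B/h$ in place of $B$, $v=Ch$ and $t=Cq\log n$. The deviation from the mean is then at most $CBr^{1/2}\log n$ on an $n^{-4}$-net of $\mathcal B$. By expression (10), the gradient has Lipschitz constant at most $n^3$. Hence
$$\max_k\sup_{\mathcal B}\|\nabla g_k\|\le r^{1/4}. \tag{12}$$

*Step 3: the critical value.* Let $\boldsymbol\gamma$ satisfy condition (4). By lemma 2, $P_{\mathbf N}(\boldsymbol\gamma+\mathbf N\notin\mathcal B)\le e^{-q}$ for $C_1$ large. Compose $g_k$ with the projection onto $\mathcal B$. The resulting function is $r^{1/4}$-Lipschitz everywhere. Since $|g_k|\le n$, its mean at $\boldsymbol\gamma+\mathbf N$ differs from the mean in equation (3) by at most $2ne^{-q}$. Gaussian concentration and $\|\mathbf V\|\le C/n$ now give, for all such $\boldsymbol\gamma$,
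$$c(\boldsymbol\gamma)\le C\{\log(2p)/n\}^{1/2}. \tag{13}$$

*Step 4: the score at $\mathbf u^*$.* The vector $\boldsymbol\delta^*=\mathbf u^*-\boldsymbol\gamma^*$ is fixed by the conditioning. We have
$$E[S_k(\mathbf u^*)]=\mu_k-\boldsymbol\delta^{*\mathrm T}E[f_0\mathbf ZD_k]+O(r^2)=\mu_k+O(r^{5/3}).$$
By oddness and expression (10), $g_k(\mathbf u^*)-S_k(\mathbf u^*)$ has mean $O(Bh^2)$.

Take $t=\log(8p/\alpha)$ in inequality (8). The deviations of these two averages from their means are at most $C(t/n)^{1/2}$ and $CB\{(ht/n)^{1/2}+t/n\}$. Both $Bh^{1/2}$ and $B(t/n)^{1/2}$ tend to 0. Thus, with probability at least $1-\alpha/2$,
$$\max_k|g_k(\mathbf u^*)-\mu_k|\le C\Delta_n. \tag{14}$$

*Step 5: conclusion.* Let $\boldsymbol\gamma$ be compatible and write $\hat{\boldsymbol\gamma}=\hat{\boldsymbol\gamma}(\boldsymbol\gamma)$. Then
$$\begin{aligned}|\mu_k|\le{}&|\mu_k-g_k(\mathbf u^*)|+|g_k(\mathbf u^*)-g_k(\hat{\boldsymbol\gamma})|+|g_k(\hat{\boldsymbol\gamma})-\bar g_k(\boldsymbol\gamma)|\\&+|\bar g_k(\boldsymbol\gamma)-S_k(\boldsymbol\gamma)|+|S_k(\boldsymbol\gamma)|.\end{aligned}$$
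The second term is $O(r^{7/4})$ by inequality (12) and lemma 2(c). The first, third, fourth and fifth are $O(\Delta_n)$, by (14), by (6) and (13), by (11) and by (5) respectively. So $\max_k|\mu_k|\le C\Delta_n$.

The population loss for $\mathbf W_k$ is convex, and its gradient at $(\boldsymbol\gamma^{*\mathrm T},0)^{\mathrm T}$ has norm $|\mu_k|$. By assumptions 1–3, its Hessian is at least $\mathbf I/(2\Lambda)$ in a ball of fixed radius about that point. Since $\Delta_n\to0$, it follows that $|\theta_k|\le2\Lambda|\mu_k|\le C\Delta_n$ for all $k$. $\square$

### A.3. Proof of theorem 2

It suffices to treat the two terms of $\Delta_n$ separately.

*The first term.* Let $n\theta^2\le c^2\log(2p)$ with $2c^2\le1$. As the null model take $Y=\theta X'+\varepsilon$, where $X'$ is an unobserved independent random sign. Relative to it, model (7) with $\boldsymbol\gamma=\mathbf 0$ has likelihood ratio $\prod_i\{1+X_{ik}\tanh(\theta Y_i)\}$. These ratios are uncorrelated for different $k$. The $\chi^2$-divergence of their uniform mixture is therefore at most
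$$\{\exp(2n\theta^2)-1\}/p\le4c^2,$$
and the total variation distance is at most $c$.

*The second term.* Let $\theta\le c\nu_n$. We construct mixtures over $\mathcal N$ and $\mathcal G(\theta)$ whose total variation distance tends to 0.

*Step 1: the ripple.* In this proof put $h=r/\{50(\log n)^{1/2}\}$. Choose a real Schwartz function $u_0$ with $u_0(0)=1$ whose Fourier transform is supported on $1\le|t|\le2$. Choose a smooth cut-off $\chi_0$ that is supported on $[-1,1]$ and equals 1 near 0. Define
$$w(y)=\frac d{dy}\{\chi_0(y)u_0(y/h)\}.$$
Then $\int w=0$ and $\int_{-\infty}^0w=1$. Also $|w|\le C/h$, $\int|w|\le C$ and $\int|yw(y)|\,dy\le Ch$.

The $L_2$-distance from $w$ to $h^{-1}u_0'(\cdot/h)$ is smaller than every power of $h$. Plancherel's identity gives
$$R(\mathbf v):=E\int w(y)w(y-\mathbf G^{\mathrm T}\mathbf v)\,dy=\frac1{2\pi}\int|\hat w(t)|^2e^{-t^2\|\mathbf v\|^2/2}\,dt,$$
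and hence
$$0\le R(\mathbf v)\le Ch^{-1}\exp\{-\|\mathbf v\|^2/(2h^2)\}+n^{-10}. \tag{15}$$

Put $b(x)=\tau-\Phi(y_0-\theta x)$, so that $|b(\pm1)|\le\theta$. For $\iota\in\{0,1\}$, give $Y-\mathbf G^{\mathrm T}\boldsymbol\gamma$ the conditional density
$$\phi(y-\theta X_1)+\iota\,b(X_1)w(y-y_0). \tag{16}$$
The case $\iota=0$ is model (7). When $\iota=1$ the density is changed by a factor $1+O(\theta/h)=1+o(1)$, and its $\tau$th quantile is exactly $y_0$. That model belongs to $\mathcal N$.

Give $\boldsymbol\gamma$ the uniform prior $\pi$ on the ball of radius $r/5$ in $\mathbb R^d$.

*Step 2: the posterior stays diffuse.* Consider $n-1$ observations, each generated with a prescribed value of $\iota$. Let $\boldsymbol\gamma$ and $\boldsymbol\gamma'$ be conditionally independent draws from the posterior. We claim that
$$P(\|\boldsymbol\gamma-\boldsymbol\gamma'\|\le r/10)\le2e^{-q/4}. \tag{17}$$

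Write $p_{\boldsymbol\gamma}$ for the joint density of the observations and $\bar p=\int p_{\boldsymbol\gamma}\,d\pi$. Let $p_*$ be the joint density when $\boldsymbol\gamma=\mathbf 0$ and every $\iota$ is 0. Split the sample space according to whether $\bar p<e^{-q/4}p_*$. This bounds the probability in (17) by
$$e^{-q/4}+e^{q/4}\iint_{\|\boldsymbol\gamma-\boldsymbol\gamma'\|\le r/10}\Big(\int\frac{p_{\boldsymbol\gamma}p_{\boldsymbol\gamma'}}{p_*}\Big)\,d\pi(\boldsymbol\gamma)\,d\pi(\boldsymbol\gamma'). \tag{18}$$

The inner integral is a product over observations. In one factor, write $u=\mathbf G^{\mathrm T}\boldsymbol\gamma$, $u'=\mathbf G^{\mathrm T}\boldsymbol\gamma'$ and $\phi_*(y)=\phi(y-\theta X_1)$. Expanding the two densities (16) gives three kinds of term.

(i) The product of the Gaussian parts contributes $E[e^{uu'}]\le(1-2r^2/25)^{-1/2}\le1+0.08r^2$.

(ii) Each cross-term is $O(\theta r)=o(r^2)$. Indeed $\int w=0$, and on the support of the ripple $|\phi_*(y-u)/\phi_*(y)-1|\le C|u|\exp\{C(u^2+u'^2)\}$.

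(iii) The product of the ripples contributes
$$E\Big[b(X_1)^2\int \frac{w(y-u)w(y-u')}{\phi_*(y_0+y)}\,dy\Big].$$
We have $|1/\phi_*(y_0+y)-1/\phi_*(y_0)|\le C|y|e^{y^2}$. Replacing the denominator by $\phi_*(y_0)$ therefore causes an error $O\{\theta^2(r+h)/h\}=o(r^2)$. What remains is at most $C\theta^2R(\boldsymbol\gamma-\boldsymbol\gamma')$.

Since $nr^2=q$ and $n\theta^2/h\le50c^2q\log\log n$, inequality (15) yields
$$\int\frac{p_{\boldsymbol\gamma}p_{\boldsymbol\gamma'}}{p_*}\le\exp\Big[0.08q+o(q)+Cc^2q(\log\log n)\,e^{-\|\boldsymbol\gamma-\boldsymbol\gamma'\|^2/(2h^2)}\Big].$$
Pairs within distance $h(\log n)^{1/4}$ have prior probability at most $(\log n)^{-d/4}$. If $Cc^2\le1/8$, they contribute at most $e^{-q}$ to the double integral in (18).

For the other pairs in that integral the last term of the exponent is $o(q)$, and their prior probability is at most $2^{-d}$. The double integral is therefore at most $e^{-q/2}$, which proves (17).

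*Step 3: changing one observation at a time.* Let $Q_j$ be the mixture over $\pi$ in which the first $j$ observations have $\iota=1$ and the rest have $\iota=0$. Let $\langle\cdot\rangle$ denote the posterior mean given all observations except the $j$th. Then
$$\|Q_j-Q_{j-1}\|_{\mathrm{TV}}\le\theta\,E\int|\langle w(y-\mathbf G^{\mathrm T}\boldsymbol\gamma)\rangle|\,dy,$$
where $\mathbf G$ is independent of those observations.

The integrand vanishes for $|y|>1+\|\mathbf G\|$. By the Cauchy–Schwarz inequality, the right-hand side is at most
$$Cn^{1/4}\{E[R(\boldsymbol\gamma-\boldsymbol\gamma')]\}^{1/2},$$
with $\boldsymbol\gamma$ and $\boldsymbol\gamma'$ as in step 2. By (15), (17) and the choice of $h$, the expectation is $O(n^{-10})$. Summing over $j$ gives $\|Q_n-Q_0\|_{\mathrm{TV}}\to0$. $\square$

### A.4. Proof of theorem 3

Put $N=8n$, $\sigma=1/(3\sqrt N)$ and $\Omega=2(8\pi\ell/d)^{1/2}/\sigma$. Then $\Omega\asymp\sqrt\ell/r\to\infty$ and $\theta\Omega\le Cc$. The algorithm gives an arbitrary output on the failure events below, each of which has probability $o(1)$.

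*Step 1: a Gaussian secret.* Draw $T\sim\chi^2_d$ and fail if $T<d/4$. Otherwise define $t\ge0$ by $t^2=\Omega^2\sigma^2T-8\pi\ell$. Extend each $\mathbf A_i$ to $\mathbb R^d$ with independent standard normal co-ordinates, and add $t$ times the first new co-ordinate to $B_i$. Apply one uniformly random rotation to all the extended vectors, obtaining $\mathbf G_1,\ldots,\mathbf G_N$.

These vectors are independent $N(\mathbf 0,\mathbf I_d)$. In the uniform case the $B_i$ remain uniform and independent of them. In the planted case
$$B_i=\Omega\mathbf G_i^{\mathrm T}\mathbf s+E_i\pmod{2\pi},$$
where $\mathbf s$ is independent of the $(\mathbf G_i,E_i)$, has a uniform direction and has length $\sigma\sqrt T$. Up to the failure event, $\mathbf s\sim N(\mathbf 0,\sigma^2\mathbf I_d)$. For the analysis of the uniform case, introduce an independent $\mathbf s$ with this law.

*Step 2: a regression whose errors have observable phases.* Let $\mathbb G$ be the matrix with rows $\mathbf G_i^{\mathrm T}$, and fail if $\sigma\|\mathbb G\|>1$. Draw
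$$\boldsymbol\zeta\sim N(\mathbf 0,\mathbf I_N-\sigma^2\mathbb G\mathbb G^{\mathrm T}),\qquad \boldsymbol\gamma_1\sim N(\mathbf 0,n^2\mathbf I_d).$$
Compute $Y_i^0=\mathbf G_i^{\mathrm T}\boldsymbol\gamma_1+\zeta_i$ and $\Theta_i=B_i+\Omega\zeta_i\pmod{2\pi}$.

Define $\boldsymbol\varepsilon=\boldsymbol\zeta+\mathbb G\mathbf s$ and $\boldsymbol\gamma=\boldsymbol\gamma_1-\mathbf s$, neither of which the algorithm knows. Then
$$Y_i^0=\mathbf G_i^{\mathrm T}\boldsymbol\gamma+\varepsilon_i,$$
and $\boldsymbol\varepsilon\sim N(\mathbf 0,\mathbf I_N)$ given $\mathbb G$. In the planted case $\Theta_i=\Omega\varepsilon_i+E_i$ modulo $2\pi$. In the uniform case the $\Theta_i$ are uniform and independent of $(\mathbb G,\boldsymbol\varepsilon,\boldsymbol\gamma)$.

Given $\mathbb G$, $\boldsymbol\zeta$, $\mathbf s$ and the $B_i$, the law of $\boldsymbol\gamma$ is $N(-\mathbf s,n^2\mathbf I_d)$. This is within $\|\mathbf s\|/n$ of $N(\mathbf 0,n^2\mathbf I_d)$ in total variation. At a total cost of $o(1)$, we may therefore regard the triples $(\mathbf G_i,\varepsilon_i,\Theta_i)$ as independent, identically distributed and independent of $\boldsymbol\gamma$.

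*Step 3: moving the quantile.* For $x=\pm1$ let $y_x=y_0-\theta x$, and put
$$I_x(y)=\int_{-\infty}^y\phi(e)\sin\{\Omega(e-y_x)\}\,de,\qquad \delta_x=\frac{\tau-\Phi(y_x)}{I_x(y_x)-\tau I_x(\infty)}.$$
Integration by parts gives $I_x(y_x)=-\phi(y_x)/\Omega+O(\Omega^{-2})$, and $|I_x(\infty)|\le\exp(-\Omega^2/2)$. Hence $\delta_x=O(\theta\Omega)$, and $\exp(\frac12)|\delta_x|\le\frac12$ if $c$ is small.

To generate one observation, draw a vector $\mathbf X$ of random signs and put $x=X_1$. Examine the unused indices $i$ in turn, accepting $i$ with probability
$$\tfrac12\{1+\exp(\tfrac12)\,\delta_x\sin(\Theta_i-\Omega y_x)\}.$$
For the first accepted index, output the response $Y=Y_i^0+\theta x$ with covariates $(1,\mathbf G_i,\mathbf X)$. Repeat this $n$ times. Every acceptance probability is at least $\frac14$, so the $8n$ indices run out with probability $o(1)$.

In the uniform case acceptance is independent of $(\mathbf G_i,\varepsilon_i)$. Given $\boldsymbol\gamma$, the output is a random sample from model (7).

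In the planted case, use $E[\sin(u+E_i)]=\exp(-\frac12)\sin u$. The accepted $\mathbf G_i$ is still standard normal, and the accepted error is independent of it, with density
$$\frac{\phi(e)[1+\delta_x\sin\{\Omega(e-y_x)\}]}{1+\delta_xI_x(\infty)}.$$
The definition of $\delta_x$ says that this density has mass exactly $\tau$ below $y_x$. Therefore
$$P(Y\le y_0+\mathbf G^{\mathrm T}\boldsymbol\gamma\mid\mathbf G,\mathbf X)=\tau.$$
Given $\boldsymbol\gamma$, the output is a random sample from a member of $\mathcal N$. This proves (a).

For (b), put $\epsilon'=\min(\epsilon,b/2)$ and, given $\ell$, take $n=\lceil\ell^{1/\epsilon'}\rceil$. Then $\ell\le q-2$ for large $\ell$, and $\theta=rn^{-\epsilon}=o(r/\sqrt\ell)$, so part (a) applies. Running the supposed test on the output would distinguish the two cases with advantage at least $\epsilon-o(1)$, in time polynomial in $\ell$. This contradicts assumption 4. $\square$

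### A.5. Proof of theorem 4

*Level.* Under $H_0$ and assumption 1, two bounds hold for all $k$ with probability tending to 1. Firstly, inequality (8) gives
$$\|\mathbb P_2[\mathbf W_k\psi_\tau(Y-\mathbf Z^{\mathrm T}\boldsymbol\gamma_0)]\|\le r\log n.$$
Secondly, for every unit vector $\mathbf v$, the $q$ largest values of $(\mathbf v^{\mathrm T}\mathbf W_{ik})^2$ have a sum of at most $q\log^2n$. To see this, fix $q$ indices and a point of the net. The corresponding sum exceeds half that bound with probability at most $\exp(-cq\log^2n)$, and there are at most $n^qe^{Cq}$ choices of the indices, the net point and $k$.

All the remaining values of $|\mathbf v^{\mathrm T}\mathbf W_{ik}|$ are then at most $\log n$. Since $q/m\le4r^2$,
$$\mathbb P_2[\chi|\mathbf v^{\mathrm T}\mathbf W_k|]\ge(M_k-4r^2\log^2n)/\log n. \tag{19}$$

Let $\mathbf u=(\boldsymbol\gamma_0^{\mathrm T},0)^{\mathrm T}-\hat{\boldsymbol\beta}_k$ and $t=\mathbf W_k^{\mathrm T}\mathbf u$, so that $e-t$ is the true residual. For every observation,
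$$t\{\psi_\tau(e)-\psi_\tau(e-t)\}\ge\chi\{(|t|+st)/2-h_2\}.$$
Indeed, the left-hand side is non-negative. The right-hand side is positive only if $st>h_2\ge|e|$, and in that case the left-hand side equals $|t|$.

Averaging over the block and using inequality (19) gives $\Gamma_k\|\mathbf u\|\le h_2\mathbb P_2[\chi]$. As $|\hat\theta_k|\le\|\mathbf u\|$, the test does not reject.

*Power.* Fix $k$ with $|\theta_k|\ge r\log^5n$. The proof of lemma 2(a), with $\mathbf W_k$ in place of $\mathbf Z$, gives $\|\hat{\boldsymbol\beta}_k-\boldsymbol\beta_k\|\le Cr$ with probability tending to 1.

Condition on the first block. Assumptions 2 and 3 and inequality (8) give, with probability tending to 1,
$$M_k\ge ch_2,\qquad\mathbb P_2[\chi]\le Ch_2,$$
$$\|\mathbb P_2[\chi s\mathbf W_k]\|\le C(h_2^2+rh_2^{1/2}),\qquad\|\mathbb P_2[\psi_\tau(e)\mathbf W_k]\|\le Cr.$$
Hence $\Gamma_k\ge ch_2/\log n$. The test therefore rejects if $|\hat\theta_k|>Ch_2\log n=Cr\log^4n$, which holds for large $n$. $\square$
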